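# Random Coordinate Descent Minimizes the 0/1 Loss Exactly in $(\log N)^{2m-2+o(1)}$ Epochs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random coordinate descent (RCD) trains a perceptron by minimizing the 0/1 loss along one random line after another. It is known to reach a global minimum eventually. We determine how long this takes on $N$ independent examples from a smooth nonseparable distribution in fixed dimension $m\ge2$. With probability tending to one, the number of epochs is $(\log N)^{2(m-1)}$, up to powers of $\log\log N$ in both directions. The upper bound comes from an isolation inequality, which confines all nearly optimal perceptrons to a small neighborhood of the optimum. The lower bound comes from the rare scales at which isolation fails and RCD descends into the wrong valley.**

## I. Introduction

The training error of a perceptron is a piecewise constant function of its weights. With $N$ examples and $m$ features it has on the order of $N^m$ pieces, and there is evidence that no exact minimization algorithm does much better than $N^m$ operations in the worst case [2].

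Li and Lin [1] proposed a simple method for this problem, called random coordinate descent. Each epoch draws a random direction and moves to the best point on the resulting line. They proved convergence to a global minimum. They also suggested that the search is efficient because regions of small training error lie near the optimal region. This suggestion leads to a quantitative question. How many epochs does RCD take to reach the *exact* minimum on noisy data?

We show that the answer is $(\log N)^{2(m-1)+o(1)}$. The exponent is the same for all regular distributions, all rules for breaking ties along a line, and both seedings used in [1].

The exponent has a short informal explanation. Measure the distance between two perceptrons by the number of examples on which they disagree. Those within $h$ errors of the optimum usually occupy a region of diameter about $h^2$, so a few random lines suffice to halve $h$. At each scale, however, there is a chance of about $\varepsilon$ that a second valley is as deep as the best one, up to relative precision $\varepsilon$. Leaving such a valley takes $\varepsilon^{-2(m-1)}$ epochs. There are about $\log N$ scales, so the worst has $\varepsilon\approx1/\log N$.

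Section II reviews earlier results. Section III establishes the structure of the nearly optimal sets. Section IV proves the matching bounds for RCD, and Section V discusses their limits.

## II. Related Work

Let $\mathbf x_i\in\mathbb R^{m+1}$ be the inputs, with constant zeroth coordinate, and let $y_i=\pm1$ be the labels. The vectors $z_i=y_i\mathbf x_i/\|\mathbf x_i\|$ lie on the unit sphere $S$. The training error is

$$E(w)=\sum_{i=1}^N[\langle w,z_i\rangle\le0],\tag{1}$$

and $E^*$ is its minimum. We identify nonzero weight vectors with points of $S$. An epoch of RCD draws a direction $d$ and performs

$$w\Leftarrow w+\alpha^*d,\qquad \alpha^*\in\operatorname*{argmin}_{\alpha\in\mathbb R}E(w+\alpha d).\tag{2}$$

The closest result is Theorem 2 of [1], which bounds the chance of hitting a region of given radius from a given angle. With the natural values, radius $1/N$ and angle $N^{-1/3}$, it gives about $N^{2m/3}$ epochs.

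In econometrics, the minimizer of (1) is Manski's maximum score estimator [3], for which Manski and Thompson [4] used a search along great circles. Kim and Pollard [5] proved its $N^{-1/3}$ convergence rate. Our Lemma 1 is a version of their rate argument, and the rest of the paper concerns finer scales. Worst-case exact algorithms take time of order $N^m$ or more [2], [6], [7].

Random line search has been analyzed for smooth convex functions [8], and [9] gives lower bounds for hit-and-run search. For rough random functions, Grill, Valko and Munos [10] approximate the maximum of a one-dimensional Brownian motion with polylogarithmically many evaluations. Their algorithm retains all promising intervals, and their analysis uses Brownian meanders. RCD retains one point, and that decomposition is unavailable in several dimensions. Near ties between distant peaks are also studied in polymer models [11].

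Our isolation inequality is in the spirit of the isolation lemmas of [12] and [13], but its gap grows with distance. Its proof uses a local version of the ghost sample of Vapnik and Chervonenkis [14].

## III. Structure of the Weight Space

### A. Regular Distributions

Fix $m\ge2$. Let the $z_i$ be independent copies of $z$, and put $L(w)=\Pr[\langle w,z\rangle\le0]$.

*Definition 1:* The distribution is *regular* if:

1. $z$ has a Lipschitz density $q$ on $S$;
2. for some $w^\circ\in S$ and $c>0$, we have $L(w)-L(w^\circ)\ge c\,\angle(w,w^\circ)^2$ for all $w\in S$;
3. $q$ does not vanish identically on $\{z:\langle w^\circ,z\rangle=0\}$.

One example is Gaussian inputs with logistic or probit labels of nonzero slope. Another is two distinct Gaussian classes with a common nonsingular covariance. The definition does not require a linear Bayes classifier.

Write $\ell=\log N$ and $\lambda=\log\log N$, with $N$ large. Positive constants $c,C$ may change from line to line and never depend on $N$. A probability is *negligible* if it is $O(\ell^{-10})$, and $\nu$ denotes such a term. *With high probability* means with probability $1-o(1)$. A *dyadic* number is a power of two.

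We use the distance $\delta(u,w)=N\angle(u,w)$, with closed balls $B(w,k)$. Define

$$A_h=\{w\in S:E(w)\le E^*+h\},\qquad D(h)=\operatorname{diam}A_h.$$

The gradient of $L$ is $-\int_{S\cap w^\perp}zq(z)\,dz$. It is Lipschitz and vanishes at $w^\circ$. Hence $\bar E=NL$ satisfies

$$|\bar E(u)-\bar E(w)|\le C\delta(u,w)\,\frac{\delta(u,w^\circ)+\delta(w,w^\circ)}N.\tag{3}$$

Choose a cap $U$ about $w^\circ$ of small fixed angular radius. By condition 3, we can arrange that for each $w\in U$, the hyperplane $w^\perp$ passes through the center of a cap of fixed radius on which $q\ge c$. Thus $u,w\in U$ classify $z$ differently with probability between $c\delta(u,w)/N$ and $C\delta(u,w)/N$.

Points of $B(w,k)$ can disagree only on the slab $Z(w,k)=\{z:|\langle w,z\rangle|\le k/N\}$. Since $q$ is bounded,

$$\Pr[Z(w,k)]\le\frac{Ck}N,\qquad \Pr[Z(w,k)\cap Z(u,k)]\le\frac{Ck^2}{N\delta(u,w)},\tag{4}$$

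where the second bound is for $u,w\in U$.

We use two standard facts.

**(F1)** Suppose the $z_i$ are independent, though not necessarily identically distributed, and the expected number in $Z(w,k)$ is at most $n$. For $s\ge1$, with probability at least $1-e^{-s}$, the oscillation of $E-\mathbb EE$ on $B(w,k)$ is at most $C(\sqrt{ns}+s)$. This is the maximal inequality for VC classes [15] combined with Talagrand's inequality in the form of [16].

**(F2)** Consider $N$ i.i.d. observations and a class of sets of bounded VC dimension. With probability at least $1-N^{-20}$, every set with expected count $n$ has count between $n/2-C\ell$ and $2n+C\ell$ [14].

Put $R=N^{2/3}\lambda$. Let $H$ be a sufficiently large constant multiple of $N^{1/3}\lambda^2$, rounded up to a dyadic number.

*Lemma 1:* Except with negligible probability, $A_0\subseteq B(w^\circ,R)$, and for all $h\ge H$,

$$B(w^\circ,c\sqrt{Nh})\subseteq A_h\subseteq B(w^\circ,C\sqrt{Nh}).$$

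*Proof:* Apply (F1) to $B(w^\circ,k)$ for $k=2^jR\le2\pi N$, $j\ge0$, with $s$ a small multiple of $k^3/N^2$. The total failure probability is $O(e^{-c\lambda^3})$, and the oscillation is at most a small multiple of $k^2/N$.

By condition 2 and (3), $E(w)-E(w^\circ)$ is therefore comparable to $\delta(w,w^\circ)^2/N$ outside $B(w^\circ,R)$. Inside that ball its absolute value is $O(R^2/N)$. ∎

### B. Blurring the Examples

The location of the minimum depends on the data. We will locate it approximately while leaving the nearby fluctuations random.

For each $i$ and each dyadic $k\le N^{3/4}$, independently draw $o_i^k$ uniformly from $B(z_i,k)$. Let $\mathcal G_k$ be the $\sigma$-field generated by all $o_i^{k'}$ with $k'\ge k$. Given $\mathcal G_k$, the examples are independent, and $z_i$ has density proportional to $q$ on its *cell* $\bigcap_{k'\ge k}B(o_i^{k'},k')$. The cell has diameter at most $2k$. A union bound over $k'$ gives

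$$\Pr[\text{the cell contains }B(z_i,sk)\mid z_i]\ge1-Cs\qquad(0<s<1).\tag{5}$$

Draw a *twin* $z_i'$ independently from the same conditional law. Let $E'$ be the error on the twins, and let $M_k=\mathbb E[E\mid\mathcal G_k]$. A perceptron *splits* the pair $\{z_i,z_i'\}$ if it classifies exactly one member correctly.

In Lemmas 2–4, $k$ is dyadic and $\ell^2\le k\le N^{0.7}$.

*Lemma 2:* There is $c_0\in(0,1)$ such that, except with negligible probability, the following hold for all $u,w\in U$.

(a) At least $ck$ pairs are split in the same way by every point of $B(w,c_0k)$.

(b) At most $C(k^2/\delta(u,w)+\ell)$ pairs are split both by some point of $B(w,k)$ and by some point of $B(u,k)$.

*Proof:* By (5), the pair $(z_i,z_i')$ has density at least $c(N/k)^m$ wherever its members are within distance $ck$ and $q\ge c$ at both. So, for small $c_0$, with probability at least $ck/N$ we have $\langle w,z_i\rangle>c_0k/N$ and $\langle w,z_i'\rangle<-c_0k/N$. Now (F2) gives (a).

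A pair counted in (b) has $z_i\in Z(w,3k)\cap Z(u,3k)$. Apply (4) and (F2). ∎

*Lemma 3:* Let $Q$ be a $\mathcal G_k$-measurable ball of radius at most $k\ell^{24}$. Each of the following holds except with negligible probability.

(a) Both $|E-M_k|$ and $|E'-M_k|$ are at most $C\sqrt{k\ell}$ on $S$, and at most $C\sqrt{k\lambda}$ on $Q$.

(b) For a given $r\ge\ell^2$ with $\ell^{m+2}\le k/r\le2\ell^{m+2}$, the function $E-\bar E$ oscillates by at most $C\sqrt{r\lambda}$ on every ball of radius $r$ centered in $Q$.

*Proof:* By (F2) and Markov's inequality, we may assume that every slab $Z(w,\rho)$ has expected count at most $C(\rho+\ell)$ given $\mathcal G_k$.

Only cells contained in $Z(w,2k)$ contribute to $E(w)-M_k(w)$, and there are at most $Ck$ of them. Under the conditional law, Hoeffding's inequality and (F1) bound $|E-M_k|$ on $B(w,k)$ by $C(\sqrt{ks}+s)$, with failure probability $O(e^{-s})$. Cover $S$ by $N^{O(1)}$ such balls and take $s=C\ell$. Cover $Q$ by $\ell^{O(1)}$ such balls and take $s=C\lambda$. The same applies to $E'$, which proves (a).

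For (b), cover $Q$ by $\ell^{O(1)}$ balls of radius $r$ and apply (F1) conditionally to their doubles. This gives the required bound for $E-M_k$. It remains to treat $M_k-\bar E$.

For fixed $u,w$ with $\delta(u,w)\le3r$, the difference $M_k(u)-M_k(w)$ is a sum of i.i.d. terms. The $i$-th is bounded in absolute value by $p_i=\Pr[z_i\in Z(w,3r)\mid\mathcal G_k]$. If $q(z_i)\ge1/\ell$ and the cell contains $B(z_i,k/\ell)$, then

$$p_i\le\frac{Crk^{m-1}}{\ell^{-1}(k/\ell)^m}\le\frac C\ell.$$

By (5), the probability that $z_i$ lies in the slab and one of these two conditions fails is at most $Cr/(N\ell)$. Hence

$$\mathbb Ep_i^2=\mathbb E\big(p_i\,[z_i\in Z(w,3r)]\big)\le Cr/(N\ell).$$

Bernstein's inequality now bounds the centered sum by $C(\sqrt r+\ell)$, simultaneously for all such pairs in a $1$-net of $S$. By the slab counts, $M_k$ and $\bar E$ oscillate by at most $C\ell$ on unit balls. Since $\ell\le\sqrt r$, (b) follows. ∎

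### C. Isolating the Minimum

For a ball $Q$, let $D_Q(h)$ be the diameter of $\{w\in Q:E(w)\le\min_QE+h\}$.

*Lemma 4:* There is $C_0\ge1$ such that, for every $\mathcal G_k$-measurable ball $Q\subseteq U$, event $\Gamma\in\mathcal G_k$, and $h\ge\ell$,

$$\Pr[\Gamma,\ D_Q(h)>C_0k]\le C\frac{sh}{\sqrt k}\Pr[\Gamma]+\nu.\tag{6}$$

Here $s=\sqrt\ell$ in general, and $s=\sqrt\lambda$ if the radius of $Q$ is at most $k\ell^{24}$.

*Proof:* We may assume that $sh/\sqrt k$ is below a small constant. Condition on $\mathcal G_k$ and the unordered pairs, and assume the conclusions of Lemma 2. What remains random is a uniform $\sigma\in\{\pm1\}^N$, which selects the training example from each pair.

The points of $Q$ form $N^{O(1)}$ classes according to how they classify the $2N$ points. Fix an ordered list of representatives, and let $w=w(\sigma)$ be the first one minimizing $E$. Among the pairs split by $w$, let $n_+$ have their training example classified correctly, and $n_-$ wrongly. Then

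$$n_++n_-\ge ck,\qquad n_+-n_-=E'(w)-E(w).$$

Call $\sigma$ *typical* if $|n_+-n_-|\le Cs\sqrt k$. By Lemma 3(a), the unconditional probability of being atypical is negligible. A typical $\sigma$ has $n_-\ge ck$.

Put $t=\lceil C'h\rceil$ for a large constant $C'$. Given a typical $\sigma$, choose $t$ of the $n_-$ pairs uniformly and exchange their members, obtaining $\tilde\sigma$. This lowers $E(w)$ by $t$ and lowers no value by more. Therefore $w(\tilde\sigma)=w$.

Suppose $\delta(u,w)>C_0k/2$. For large $C_0$, Lemma 2(b) shows that $u$ splits at most half of the $n_-$ pairs. Each exchanged pair not split by $u$ raises $E(u)-E(w)$ by one, and no exchange lowers it. By Hoeffding's inequality for sampling without replacement, the increase is at least $t/3>h$ except with probability $e^{-t/18}$. Taking a union bound over the classes,

$$\tilde\sigma\in I:=\{D_Q(h)\le C_0k\}$$

with probability at least $1-N^{-10}$.

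A given $\tilde\sigma$ determines $w$, $n_+$ and $n_-$. It has at most $\binom{n_++t}t$ predecessors, each of which produces it with probability $1/\binom{n_-}t$. For typical predecessors,

$$\frac{\binom{n_++t}t}{\binom{n_-}t}\le\exp\left(\frac{t(n_+-n_-+2t)}{n_--t}\right)\le1+\frac{Csh}{\sqrt k}.$$

Thus $(1+Csh/\sqrt k)\Pr[I]\ge\Pr[\text{typical}]-N^{-10}$ under the conditional law. Rearranging and integrating over $\Gamma$ proves (6). ∎

We apply the lemma twice. First take $Q=U$. By Lemma 1, for each $\ell\le h\le N^{0.34}$,

$$D(h)\le\ell^{22}h^2\tag{7}$$

except with negligible probability.

Next let $k$ be dyadic with $\ell^2\le k\le N^{0.67}$. Let $v_k$ minimize $M_k$ on $B(w^\circ,R)$, and put $V_k=B(v_k,k\ell^{24})$. This ball is $\mathcal G_k$-measurable. Lemmas 1 and 3(a) place $v_k$ in $A_{C\sqrt{k\ell}}$. So (7) gives

$$A_{\ell\sqrt k}\subseteq V_k\tag{8}$$

except with negligible probability. Taking $Q=V_k$ in Lemma 4, we obtain

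$$\Pr[\Gamma,\ D(h)>C_0k]\le Ch\sqrt{\lambda/k}\,\Pr[\Gamma]+\nu\tag{9}$$

for $\Gamma\in\mathcal G_k$ and $h\ge\ell$. The bound is trivial when $h>\sqrt k$. In particular,

$$\Pr[D(h)>xh^2]\le C\sqrt{\lambda/x}\qquad(\ell\le h\le H,\ 1\le x\le\ell^4).\tag{10}$$

### D. Finding Inner Balls

The nearly optimal sets must also be large enough for a random line to hit.

*Lemma 5:* With high probability:

(a) for all dyadic $h\in[\ell\lambda^2,H]$ and all $w\in A_{h/2}$, we have $B(w,h^2/\lambda^4)\subseteq A_h$;

(b) $A_0$ contains a ball of radius $1/\lambda$.

*Proof:* For (a), put $r=h^2/\lambda^4$ and choose $k$ as in Lemma 3(b). By (8), $A_{h/2}\subseteq V_k$. Hence $E-\bar E$ oscillates on $B(w,r)$ by at most $C\sqrt{r\lambda}=o(h)$. By Lemma 1 and (3), $\bar E$ oscillates there by at most $CrR/N\le Ch/\lambda$. Take a union bound over the $O(\ell)$ values of $h$.

For (b), put $\theta=2/(N\lambda)$ and $\Phi(z)=(z-\theta w^\circ)/\|z-\theta w^\circ\|$. This diffeomorphism moves points by $O(\theta)$ and has Jacobian $1+O(\theta)$. Since $q$ is Lipschitz, the laws of $z$ and $\Phi(z)$ are within $C\theta$ in total variation.

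Let $F=\min_UE$, and let $F_\Phi$ be the same quantity for the examples $\Phi(z_i)$. We may assume $\langle w,w^\circ\rangle\ge1/2$ on $U$, so $F_\Phi\ge F$. Changing one example changes the minimum by at most one. A coupling of the two laws therefore gives $\mathbb EF_\Phi-\mathbb EF\le CN\theta$. Both variables are integers, so $\Pr[F_\Phi\ne F]\le C/\lambda$.

When $F_\Phi=F=E^*$, some $w\in U$ has $\langle w,z_i\rangle>\theta/2$ for at least $N-E^*$ examples. Every point of $B(w,1/\lambda)$ classifies these correctly. ∎

## IV. Convergence Time of RCD

We consider the variant RCD-plain of [1]. The directions are i.i.d., and $d/\|d\|$ has a density bounded above and below by positive constants. This covers uniform vectors in $[-1,1]^{m+1}$ and nonsingular Gaussian vectors. The seed $w^{(1)}$ and the choices of $\alpha^*$ in (2) may depend on the training set and the past, but not on future directions.

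Let $T$ be the number of epochs until $E(w)=E^*$.

*Theorem 1:* For every regular distribution in dimension $m\ge2$, with high probability,

$$T\le\big(\log N\,(\log\log N)^5\big)^{2(m-1)}.$$

If $E(w^{(1)})-E^*\ge N^{1/3}/\log N$ with high probability, then also, with high probability,

$$T\ge\left(\frac{\log N}{(\log\log N)^C}\right)^{2(m-1)}.$$

The zero seed meets the condition, since $E(0)=N$ and $E^*\le N/2$.

So does any seed that lies, with high probability, within angle $N^{-0.4}$ of a fixed vector. This includes Fisher's linear discriminant under the usual conditions for its $\sqrt N$-consistency. If the fixed vector is not $w^\circ$, use Lemma 1. Otherwise (F1) and (3) give $E(w^{(1)})=E(w^\circ)+O_P(N^{0.3})$. Along a great circle from $w^\circ$, scale distance by $N^{2/3}/\ell$ and $E-E(w^\circ)$ by $N^{1/3}/\sqrt\ell$. By the central limit theorem, the finite-dimensional laws converge to those of a nondegenerate Brownian motion, whose minimum is almost surely negative. Hence $E(w^\circ)-E^*\ge2N^{1/3}/\ell$ with high probability.

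### A. Descending through the Scales

Let $P(w;u,\rho)$ be the probability that the search line from $w\ne0$ meets $B(u,\rho)$. Then

$$c\min\left\{1,\frac\rho{\delta(w,u)}\right\}^{m-1}\le P(w;u,\rho)\le C\left(\frac\rho{\delta(w,u)}\right)^{m-1},\tag{11}$$

where the lower bound requires $\delta(w,u)\le N/2$.

To see this, note that the normalized line is the half great circle from $-d$ through $w$ to $d$. For the lower bound, require the angle between $d$ and $w$ to lie in $[\pi/3,2\pi/3]$, and the azimuth of $d$ about $w$ to be within $c\rho/\delta(w,u)$ of that of $u$.

For the upper bound, put $\phi=\angle(w,u)$. Up to sign, the two azimuths must agree within $C\rho/(N\sin\phi)$. This suffices for $\phi\le\pi/2$. For larger $\phi$, one of $\pm d$ must also lie within angle $\pi-\phi+\rho/N$ of $-w$. The two restrictions together have probability at most $C(\rho/N)^{m-1}$.

*Proof of the upper bound:* Let $h_0$ be the least dyadic number that is at least $\ell\lambda^2$. For dyadic $h\in[h_0,H]$, put $Y_h=\sqrt{D(h)}/h$. By (10),

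$$\Pr[Y_h>\ell^2]\le C\sqrt\lambda/\ell^2,\qquad \mathbb E\min(Y_h,\ell^2)\le C\lambda^{3/2}.$$

So with high probability $\sum_hY_h\le\ell\lambda^2$. By (10) again, $Y_{h_0}\le\lambda$ with high probability. Fix a training set with these properties and those of Lemmas 1 and 5.

An iterate enters $A_h$ as soon as its line meets $A_h$, and it never leaves. For a small constant $c$, it enters $A_{cN}$ in $O(1)$ expected epochs, because $d$ itself lies in the interior of that set with probability bounded below. By (11), the expected times for the later stages are at most:

- $C$ from $A_{2h}$ to $A_h$, when $h\ge H$;
- $C(\lambda^4Y_{2h}^2)^{m-1}$ from $A_{2h}$ to $A_h$, when $h_0\le h<H$;
- $C(\lambda D(h_0))^{m-1}\le C(\ell^2\lambda^7)^{m-1}$ from $A_{h_0}$ to $A_0$.

Since $\sum Y_h^{2(m-1)}\le(\sum Y_h)^{2(m-1)}$, the total is at most $C(\ell\lambda^4)^{2(m-1)}$. Markov's inequality finishes the proof. ∎

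The same bound holds for RCD-bias, whose extra epochs never increase the error.

### B. Counting Near Ties

Put $\varepsilon=\lambda^a/\ell$, where the constant $a\ge7$ will be chosen last. Let $\beta=1/(40m)$, and let $\mathcal K$ be the set of dyadic numbers in $[N^{2/3-\beta},N^{2/3}\ell^{-30}]$. Call $k\in\mathcal K$ *tied* if $D(\varepsilon\sqrt k)\ge k$.

Ties at different scales are dependent. We count them using log-concavity.

*Lemma 6:* With high probability, at least $\lambda^{a-4}$ scales are tied.

*Proof:* Let $\mathcal N$ be a maximal $\mu$-separated subset of $B(w^\circ,R)$, where $\mu=N^{2/3-\beta}\ell^{-4}$. Its size is $p=N^{1/40+o(1)}$. By Lemma 1, (F1) and (3), with high probability $\min_{\mathcal N}E\le E^*+C\sqrt{\mu\ell}$.

We use Yurinskii's coupling [17, Ch. 10]. It states that a sum of independent centered vectors $\xi_i\in\mathbb R^p$ can be coupled within Euclidean distance $3\eta$ of a Gaussian vector with the same covariance, except with probability

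$$C\gamma(1+|\log\gamma|/p),\qquad \gamma=p\,\eta^{-3}\sum_i\mathbb E\|\xi_i\|^3.$$

For the centered version of $(E(u)-E(w^\circ))_{u\in\mathcal N}$, the sum of third moments is at most $CRp^{3/2}$. Taking $\eta=N^{1/4}$ gives $\gamma\le N^{-1/48+o(1)}$. Let $X$ be the resulting Gaussian vector, with the mean restored.

The net error and the coupling error are both $o(\varepsilon\sqrt k)$, uniformly over $k\in\mathcal K$. For $u,w\in\mathcal N$ at distance $r$,

$$\operatorname{Var}(X_u-X_w)\asymp r,\qquad|\mathbb E(X_u-X_w)|\le CrR/N\le C\lambda^{3/2}\sqrt r.\tag{12}$$

For $w\in\mathcal N$ and dyadic $k\in[\mu/2,2R]$, *ring $k$* consists of the $u\in\mathcal N$ with $k\le\delta(u,w)<2k$. Only $O(\lambda)$ of these scales lie outside $\mathcal K$. Let $J$ consist of those scales and at most $\lambda^{a-4}$ others. Define $g_w(x)$ as the probability that

$$X_u-X_w\ge\begin{cases}0&\text{on every ring }k\in J,\\x\sqrt k&\text{on every ring }k\notin J.\end{cases}$$

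These constraints are jointly linear in $(X,x)$. By Prékopa's theorem that marginals of log-concave functions are log-concave [18], $g_w$ is log-concave. Also $\sum_wg_w(0)=1$, since $X$ almost surely has a unique minimizer. We claim that

$$g_w(0)\le e^{-c\ell},\qquad g_w(-\lambda^2)\ge e^{-o(\ell)},\tag{13}$$

uniformly in $w$ and $J$.

For the first bound, fix a large constant $b$. Choose $n\ge c\ell$ net points $u_j$ with $b^j\mu\le\delta(u_j,w)\le2b^j\mu\le N^{2/3}/\ell$. Scale the increments $X_{u_j}-X_w$ to unit variance. By (12), their means are $o(1)$. Before scaling, the covariance of two increments is at most a constant times the smaller distance in absolute value. So the correlations are $O(b^{-|i-j|/2})$, and the correlation matrix has eigenvalues in $[0.99,1.01]$. Comparing densities with independent Gaussians gives

$$g_w(0)\le(1.01/0.99)^{n/2}\big(\tfrac12+o(1)\big)^n\le e^{-c\ell}.$$

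For the second bound, let $K$ be the symmetric set of vectors $f$ with $|f_u-f_w|\le\lambda\sqrt k$ on every ring $k$. For $X-\mathbb EX$, Dudley's bound shows that the largest increment on ring $k$ has mean $O(\sqrt k)$. Gaussian concentration and a union bound over the $O(\ell)$ rings give $\Pr[X-\mathbb EX\in K]\ge1/2$.

We shift $K$ to satisfy the constraints in $J$. Put

$$\psi_k(z)=\sqrt{N/k}\,\operatorname{sign}\langle w,z\rangle\,[z\in Z(w,2k)],$$

$$\varphi^k_u=\sqrt N\operatorname{Cov}\big(\psi_k(z),\,[\langle u,z\rangle\le0]-[\langle w^\circ,z\rangle\le0]\big).$$

By Cauchy–Schwarz, the Cameron–Martin norm of $\varphi^k$ is at most $(\mathbb E\psi_k^2)^{1/2}\le C$. The product of $\psi_k$ and $[\langle u,z\rangle\le0]-[\langle w,z\rangle\le0]$ is nonnegative. For $u$ in ring $k$, it equals $\sqrt{N/k}$ almost everywhere that $u$ and $w$ disagree. Therefore

$$\varphi^k_u-\varphi^k_w\ge c\sqrt k\,[u\in\text{ring }k]-C\sqrt k\,\delta(u,w)/N.$$

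The last term is $O(\sqrt{\delta(u,w)}\,R/N)$. Take $\varphi=\lambda^2\sum_{k\in J}\varphi^k$. By (12), the event $X-\mathbb EX\in\varphi+K$ implies all the constraints defining $g_w(-\lambda^2)$.

Shifting a symmetric set by a vector of Cameron–Martin norm $t$ multiplies its Gaussian measure by at least $e^{-t^2/2}$ [19]. So $g_w(-\lambda^2)\ge\frac12\exp(-C\lambda^4|J|^2)$, which proves (13).

Log-concavity at the points $-\lambda^2$, $0$ and $\varepsilon/2$ now yields

$$g_w(\varepsilon/2)\le g_w(0)\left(\frac{g_w(0)}{g_w(-\lambda^2)}\right)^{\varepsilon/(2\lambda^2)}\le g_w(0)\,e^{-c\lambda^{a-2}}.$$

Sum over $w$ and over the $e^{O(\lambda^{a-3})}$ choices of $J$. The result tends to zero.

Hence, with high probability, more than $\lambda^{a-4}$ rings $k\in\mathcal K$ around the minimizer $w$ of $X$ contain a point $u$ with $X_u-X_w<\varepsilon\sqrt k/2$. For each such ring, both $u$ and $w$ lie in $A_{\varepsilon\sqrt k}$. ∎

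### C. Turning Ties into Traps

We next show that most ties consist of exactly two well-isolated valleys. Put $\Lambda=\lambda^{64m+16}$.

*Definition 2:* A scale $k\in\mathcal K$ is a *trap* if $D(\sqrt k)\le2\lambda^{16}k$ and there are $w_0,w_1\in A_{\varepsilon\sqrt k}$, at distance at least $k/2$, such that

$$A_h\subseteq B(w_0,\Lambda h^2)\cup B(w_1,\Lambda h^2)\tag{14}$$

for all dyadic $h\in[\varepsilon\sqrt k,\sqrt k/\Lambda^2]$.

*Lemma 7:* There is $C_1\ge1$ with the following property. Let $\kappa\le N^{0.7}$ be dyadic, and let $Q_1,Q_2,Q_3\subseteq U$ be $\mathcal G_\kappa$-measurable balls of radius $\rho\in[\ell^2,\kappa/C_1]$. Suppose the center of $Q_1$ is at least $C_1\rho$ from the other two centers. Let the event $\Xi$ be determined by the values of $E$ on $Q_2\cup Q_3$ and the differences of $E$ within $Q_1$. Then for $h\ge1$,

$$\Pr\big[\Xi,\ |\min_{Q_1}E-\min_{Q_2}E|\le h\big]\le\frac{Ch}{\sqrt\rho}\Pr[\Xi]+\nu.$$

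*Proof:* Use twins at the dyadic scale $k'\in[\rho/c_0,2\rho/c_0)$. For large $C_1$ we have $k'\le\kappa$, and Lemma 2 supplies $c\rho$ pairs that are split in the same way by all of $Q_1$ and by no point of $Q_2\cup Q_3$.

Condition on $\mathcal G_{k'}$, the unordered pairs, and the selections in all other pairs. This determines $\Xi$ and $\min_{Q_2}E$. The remaining quantity $\min_{Q_1}E$ is a constant plus a fair binomial variable with at least $c\rho$ trials. Each of its values has probability at most $C/\sqrt\rho$. ∎

*Lemma 8:* A given $k\in\mathcal K$ is tied without being a trap with probability at most $C\varepsilon/\lambda^6$.

*Proof:* Choose a dyadic $\kappa$ with $k/4\le C_0\kappa<k/2$, and put

$$W=\{w\in V_\kappa:M_\kappa(w)\le M_\kappa(v_\kappa)+\lambda\sqrt k\}.$$

By (8) and Lemmas 1 and 3(a), $A_{\sqrt k}\subseteq W\subseteq A_{2\lambda\sqrt k}$ except with negligible probability.

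The event $\Gamma=\{W\not\subseteq B(v_\kappa,\lambda^{16}k)\}$ belongs to $\mathcal G_\kappa$. Since $v_\kappa\in W$, (10) gives $\Pr[\Gamma]\le C\lambda^{-13/2}$. Then (9) gives $\Pr[\Gamma,\ k\text{ tied}]\le C\varepsilon\lambda^{-6}$. Outside $\Gamma$, the required bound on $D(\sqrt k)$ holds.

Cover $B(v_\kappa,\lambda^{16}k)$ by $n\le C\lambda^{16m}$ balls $Q_j$ of radius $\rho=ck$, using a fixed configuration rotated to $v_\kappa$. Let $Q_j^+$ be the concentric ball of radius $\rho^+=(C_1+1)\rho$. Choose $c$ so that $C_1\rho^+\le\kappa$ and $\rho^+\le k/10$. We exclude two events.

1. Three balls $Q_j$ have centers pairwise at least $C_1\rho$ apart, the first two minima differ by at most $\varepsilon\sqrt k$, and the last two differ by at most $\sqrt k/\Lambda^2$. Applying Lemma 7 twice bounds the probability by $Cn^3\varepsilon/\Lambda^2$.

2. Two balls $Q_i^+,Q_j^+$ have centers at least $C_1\rho^+$ apart and minima within $\varepsilon\sqrt k$, and $D_{Q_i^+}(h)>\Lambda h^2$ for some $h$ in the range of (14). There are $O(\lambda)$ such $h$. Lemma 4, at a scale comparable to $\Lambda h^2/C_0\le\kappa$, bounds the probability of the last condition by $C\lambda^{3/2}/\sqrt\Lambda$. That condition depends only on differences within $Q_i^+$. By Lemma 7, the total probability is at most $Cn^2\varepsilon\lambda^{3/2}/\sqrt\Lambda$.

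Both bounds are $O(\varepsilon/\lambda^6)$.

Suppose $k$ is tied and no excluded event occurs. Two points of $A_{\varepsilon\sqrt k}$ at distance at least $0.9k$ lie in balls $Q_i,Q_j$, whose centers are at least $0.7k$ apart. Since event 1 fails, $A_{\sqrt k/\Lambda^2}\subseteq Q_i^+\cup Q_j^+$. Let $w_0,w_1$ minimize $E$ on these two enlarged balls. They are at least $k/2$ apart, and (14) holds because event 2 fails. ∎

### D. Getting Caught

The expected number of tied scales that are not traps is $O(\lambda^{a-6})$. So by Lemma 6, with high probability there are at least $\lambda^{a-4}/2$ traps. From them we can select

$$k_1>\dots>k_n,\qquad k_i/k_{i+1}\ge\ell^{50},\qquad n\ge\lambda^{a-6}.\tag{15}$$

Fix a training set satisfying (15), the conclusions of Lemmas 1 and 5, and (7) for all dyadic $h\in[\ell,H]$. All remaining probabilities concern the algorithm. Put $T_0=c(\Lambda\varepsilon^2)^{-(m-1)}$ with $c$ small.

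*Lemma 9:* Let $k$ be a trap, and suppose the current iterate lies in $A_H\setminus A_{\sqrt k}$. With probability at least $\lambda^{-C_2}$, the next $T_0$ iterates all avoid $A_{\ell^{-12}\sqrt k}$. The constant $C_2$ does not depend on $a$.

*Proof:* Let $h_1$ and $h_2$ be $\sqrt k$ and $\sqrt k/\Lambda^2$, rounded down to dyadic numbers. Put $B_j=B(w_j,\Lambda h_2^2)$ for $j=0,1$. These balls have radius at most $k/\Lambda^3$.

By (7), $A_{\ell^{-12}\sqrt k}$ has diameter $o(k)$. By (14) it lies in one of the two balls, say $B_0$. We show that RCD can reach $B_1$ and stay there.

*Reaching the wrong valley.* Central projection about $w^\circ$ maps great circles to straight lines and distorts distances on $B(w^\circ,CR)$ by a factor $1+o(1)$. We can therefore use Euclidean geometry. Call a point *aligned* if some line through it meets both $B_0$ and $B_1$. An unaligned point is not in $B_0$.

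Put $\rho=h_1^2/(4\lambda^4)$. By Lemma 5(a), $B(w_1,\rho)\subseteq A_{h_1/2}$, and every point outside $A_{h_1}$ is at least $\rho$ from $A_{h_1/2}$.

Consider an iterate $w\in A_H\setminus A_{h_1}$. We have $A_{h_1}\subseteq B(w_1,2\lambda^{16}k)$. By both sides of (11), conditional on the search line meeting $A_{h_1}$, it meets any prescribed ball of radius $k/\lambda^{O(1)}$ inside $B(w_1,\rho)$ with probability at least $\lambda^{-O(1)}$. We use this at the epoch of entry into $A_{h_1}$, prescribing the ball as follows.

If $w$ is unaligned, prescribe $B(w_1,h_2^2/\lambda^4)\subseteq A_{h_2}\cap B_1$. A line meeting it misses $B_0$. By (14), the next iterate lies in $A_{h_2}\cap B_1$.

If $w$ is aligned, let $G$ be a line through $w$ meeting both balls. Every aligned point of $A_{h_1}$ is within $C\lambda^{16}k/\Lambda^3$ of $G$. Prescribe a ball of radius $\rho/8$ inside $B(w_1,\rho)$, at distance at least $\rho/2$ from $G$. Suppose the search line meets it, and write $r=\delta(w,w_1)$. The next iterate $w^+$ lies in $A_{h_1/2}$, so

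$$\delta(w,w^+)\ge\max\{\rho,\ r-2\lambda^{16}k\}\ge\frac{c\rho(r+\rho)}{\lambda^{16}k}.$$

Along the search line, distance from $G$ grows at rate at least $c\rho/(r+\rho)$. Thus $w^+$ is at least $c\rho^2/(\lambda^{16}k)\ge ck/\lambda^{24}$ from $G$, and so it is unaligned. By (11), its next line meets $B(w_1,h_2^2/\lambda^4)$ with probability at least $\lambda^{-O(1)}$.

In either case, RCD reaches $A_{h_2}\cap B_1$ before $A_{\ell^{-12}\sqrt k}$ with probability at least $\lambda^{-O(1)}$. None of these exponents involves $a$.

*Staying there.* Let $h_3$ be the dyadic number in $[2\varepsilon\sqrt k,4\varepsilon\sqrt k)$. Suppose the iterate lies in $A_h\cap B_1$ for a dyadic $h\in[h_3,h_2]$. By (14), it is within $\Lambda h^2$ of $w_1$, and it can leave $B_1$ only if its line meets $B(w_0,\Lambda h^2)$. By (11), this has probability at most $C(\Lambda h^2/k)^{m-1}$ per epoch.

If $h>h_3$, the line meets $B(w_1,h^2/(4\lambda^4))\subseteq A_{h/2}$ with probability at least $c(\Lambda\lambda^4)^{-(m-1)}$. Therefore the probability of leaving $B_1$ no later than entering $A_{h_3}$ is at most

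$$\sum_{\text{dyadic }h\le h_2}C(\Lambda^2\lambda^4h^2/k)^{m-1}=o(1).$$

Once the iterate is in $A_{h_3}\cap B_1$, its chance of leaving within $T_0$ epochs is at most $CT_0(\Lambda\varepsilon^2)^{m-1}\le1/2$. ∎

*Proof of the lower bound:* Put $e_i=\ell^{10}\sqrt{k_i}$, and let $\tau_i$ be the epoch of entry into $A_{e_i}$. Since $e_1\le N^{1/3}\ell^{-5}$, we may assume that the seed has error above $E^*+e_1$.

Call an epoch a *leap* if, for some $i$, it moves from outside $A_{e_i}$ into $A_{\sqrt{k_i}}$. By Lemma 5(a), a point outside $A_{e_i}$ is at least $ce_i^2/\lambda^4$ from every minimizer. The set $A_{\sqrt{k_i}}$ has diameter at most $2\lambda^{16}k_i$. So (11) bounds the probability of a leap by $C(\lambda/\ell)^{20(m-1)}$ for each epoch and each $i$. This also holds from the zero vector, whose successor is $\pm d$. Since $T_0\le\ell^{2(m-1)}$ and $n\le\ell$, a leap occurs in the first $T_0$ epochs with probability $o(1)$.

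Let $F_i$ be the event that $\tau_i\le T_0$ and the iterate at $\tau_i$ lies outside $A_{\sqrt{k_i}}$. If $T\le T_0$ and there is no leap, every $F_i$ occurs.

By (15), $e_{i+1}\le\ell^{-12}\sqrt{k_i}$. So on $F_i$, Lemma 9 bounds the probability of $F_{i+1}$, given the history up to $\tau_i$, by $1-\lambda^{-C_2}$. Hence

$$\Pr[T\le T_0]\le(1-\lambda^{-C_2})^{n-1}+o(1).$$

Choose $a=C_2+7$. The right side tends to zero, and $T_0\ge(\ell/\lambda^C)^{2(m-1)}$. This completes the proof of Theorem 1. ∎

## V. Conclusion

On regular nonseparable data, RCD-plain reaches the exact minimum of the 0/1 loss in $(\log N)^{2(m-1)+o(1)}$ epochs, each costing $O(N\log N)$ operations. The explanation suggested by Li and Lin holds at most scales, in the quantitative form (10). The running time is set by the few scales where it fails.

The theorem is asymptotic in $N$, with the dimension and distribution fixed, and its constants are not intended as predictions for small data sets. It bounds the time at which the optimum is reached with high probability. It does not bound the expected time or provide a certificate of optimality. The exact power of $\log\log N$, and the lower bound for RCD-bias, remain open.

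## References

[1] L. Li and H.-T. Lin, "Optimizing 0/1 loss for perceptrons by random coordinate descent," in *Proc. International Joint Conference on Neural Networks*, 2007.

[2] A. Munteanu, S. Omlor, and J. M. Phillips, "Hardness of high-dimensional linear classification," arXiv:2603.19061, 2026.

[3] C. F. Manski, "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, vol. 3, 1975.

[4] C. F. Manski and T. S. Thompson, "Operational characteristics of maximum score estimation," *Journal of Econometrics*, vol. 32, 1986.

[5] J. Kim and D. Pollard, "Cube root asymptotics," *Annals of Statistics*, vol. 18, 1990.

[6] D. P. Dobkin, D. Eppstein, and D. P. Mitchell, "Computing the discrepancy with applications to supersampling patterns," *ACM Transactions on Graphics*, vol. 15, 1996.

[7] X. He and M. A. Little, "An efficient, provably optimal algorithm for the 0-1 loss linear classification problem," arXiv:2306.12344, 2023.

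[8] S. U. Stich, C. L. Müller, and B. Gärtner, "Optimization of convex functions with random pursuit," *SIAM Journal on Optimization*, vol. 23, 2013.

[9] J. Jägersküpper, "Lower bounds for hit-and-run optimization," University of Dortmund, Tech. Rep. CI-229/07, 2007.

[10] J.-B. Grill, M. Valko, and R. Munos, "Optimistic optimization of a Brownian," in *Advances in Neural Information Processing Systems*, 2018.

[11] S. Ganguly and A. Hammond, "The geometry of near ground states in Gaussian polymer models," arXiv:2010.05836, 2020.

[12] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, 2006.

[14] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

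[16] T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," *Annals of Probability*, vol. 33, 2005.

[17] D. Pollard, *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, 1973.

[19] M. Lifshits, *Lectures on Gaussian Processes*. Springer, 2012.
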